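# Learning Default Bids from Colluding Generators in a Repeated Two-stage Electricity Market

Claude

*Autonomous unpublished manuscript*

**Abstract**—System-level market power mitigation (MPM) replaces generators' bids with default bids, which the operator must derive from costs it does not observe. Because the market reopens daily, generators can also collude and manipulate what the operator learns. We show that day-ahead MPM with real-time intercept bidding can overcome both problems. We assume smooth, strongly convex costs for which the operator knows only bounds, offers screened against those bounds, a convex network with two generators free of output limits at each bus, loads that must clear day-ahead, and a common discount factor $\delta<1$. The default bid is the generator's own offer from an increasingly distant day. If demand and costs are continuous functions of a public state in a compact set, every Bayesian Nash equilibrium attains the efficient dispatch and competitive prices in long-run average, even with communication and voluntary side payments. If demand and costs are constant, a variant that carries real-time trades forward converges exponentially, and its expected excess cost and billing error, summed over all days, is $O(1/(1-\delta))$. No mechanism with voluntary participation and no deficit has a better worst-case order. Neither policy uses $\delta$. Examples with identical quadratic costs show that a fixed lag can leave a permanent markup, and that even exact default bids let patient generators collude when loads choose their day-ahead quantities.

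## I. Introduction

Wholesale electricity in the US is settled in a day-ahead market and again in real time. Where competition is weak, operators substitute default bids for the offers they receive, and the California operator has considered doing so system-wide. Bansal, Chen, You and Mallada [1] asked which stage such a policy should target. In their model, generators bid the intercept of a supply function whose slope the operator fixes. They found that mitigating the day-ahead stage removes the generators' market power and keeps most trade in that stage.

That conclusion assumes that the operator knows the costs exactly and that the market meets once. In practice, reference costs are often inferred from a plant's past offers [4], and the same firms meet every day [5]. The two departures reinforce each other. High offers today become high default bids tomorrow, and repeated play lets generators punish anyone who offers less.

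In this paper, we ask whether default bids taken from past offers can nevertheless lead the market to the competitive outcome in *every* equilibrium. The answer is yes under the assumptions of Section II. Costs are smooth and strongly convex within known bounds, offers are screened against those bounds, each bus has two generators without output limits, and loads clear day-ahead. Generators share a discount factor $\delta<1$, and $H:=1/(1-\delta)$ denotes their horizon.

The argument is as follows. Once day-ahead awards are fixed, a generator that offers its marginal cost cannot lose in real time, whatever its rivals do. A cartel can therefore hold its members only with the gains from real-time trade. If each day-ahead schedule repeats an earlier dispatch, those gains telescope, and the cartel runs out of them. A growing lag removes the remaining threat, which is to lower future default bids.

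**Contributions:** Under these assumptions, the main results are the following.

1) *Replay Policy:* The default bid is the generator's offer from an earlier comparable day. We bound the distance of every equilibrium from the competitive outcome, for arbitrary exogenous demand and costs and arbitrary private information (Theorem 3). If demand and costs depend continuously on a public state in a compact set, the average distance tends to zero (Corollary 1). This covers cartels that communicate and exchange voluntary side payments.

2) *Carry-over Policy:* For constant demand and costs, a variant makes every equilibrium converge exponentially, with total regret $O(H)$ (Theorem 4). It runs no deficit, and a generator that offers its marginal cost never has a cumulative loss. Every mechanism with no deficit and voluntary participation has regret $\Omega(H)$ in a simple quadratic market (Theorem 5).

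3) *Limits of Existing Designs:* Take identical quadratic costs on one bus. Under the policy of [1], in which $L$ loads bid freely, patient generators can collect $(L+1)^2/(4L)$ times the competitive payment (Theorem 1). Under replay with a fixed lag $W$ and a bid slope equal to the true supply slope, a fraction $\delta^W$ of the unmitigated markup can persist forever (Theorem 6).

**Related Work:** The analyses in [1]–[3] treat a single day, with default bids supplied by the operator's cost estimates. We use their market design. The description of the real-time equilibrium as a penalized dispatch problem in [1, Thm. 2] suggested iterating that stage. Estimators of cost from past offers are compared empirically in [4], and collusion among learning bidders is simulated in [6]. Forward positions reduce markups in one-shot markets [7], [8]. In repeated markets they can support collusion [9], with effects that depend on contract length [10].

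Three ingredients come from other fields. The first is slowing a learner's reaction, which limits manipulation by an agent who discounts [11], [12]. Delay alone does not stop several agents from reacting to one another, which is the main difficulty here. The second is settling each change in output at the price of its own day, the incremental scheme of Finsinger and Vogelsang for a regulated monopolist [13]. Repeated retrading is also studied in [14]. The third is controlling all equilibria through payoffs that each player can guarantee, as in [15], [16], where the designer knows the type distributions. Chassang and Ortner [17] similarly weaken cartels by limiting punishments. To our knowledge, no earlier mitigation policy has been shown to reach competitive prices in every equilibrium without cost observations or a prior.

**Paper Organization:** Section II gives the model. Section III treats cost-based default bids under repetition, and Section IV presents the two policies. Section V proves the limits on what a policy can achieve, and Section VI concludes. Proofs are in the appendices.

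*Notation:* Norms are Euclidean, and $\Pi_S$ is the projection on $S$. The letter $K$ denotes a positive constant that may change between lines. It depends only on the parameters $n,a,\mu,M,b,\bar d$ introduced below, and never on $\delta$, the information structure or the equilibrium.

## II. Market Model

### A. Social Planner Problem

There are $n$ separately owned generators on a network. Generator $j$ produces $g_j$ in a closed interval $\mathcal Y_j$ containing $0$. It is called *flexible* if $\mathcal Y_j=\mathbb R$. The vector $d$ of inelastic demands at the buses satisfies $\|d\|\le\bar d$. The feasible dispatches are

$$\mathcal F(d):=\Big\{g\in\textstyle\prod_j\mathcal Y_j:\ Ng-d\in\mathcal Z\Big\}.$$

Here $N$ adds up generation at each bus, and $\mathcal Z$ is a closed convex set of zero-sum injections that contains $0$. A DC network with line limits is an example.

**Assumption 1.** Each cost $C_j$ is twice continuously differentiable, with $C_j(0)=0$, $0\le C_j'(0)\le a$ and $0<\mu\le C_j''\le M$. The operator knows $a,\mu,M$ and chooses a bid slope $0<b\le1/M$.

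**Assumption 2.** Every bus has at least two flexible generators.

The bounds in Assumption 1 can be arbitrarily loose. The model of [1] has one bus, flexible generators and $C_j(g)=c_jg^2/2$. There, Assumption 2 only says that $n\ge2$.

The planner's dispatch $g^*$ minimizes $C(g):=\sum_jC_j(g_j)$ over $\mathcal F(d)$. The competitive price $\lambda_j^*$ at the bus of $j$ is the marginal cost, at $g^*$, of any flexible generator there. The excess cost is $\Gamma(g):=C(g)-C(g^*)$.

### B. Two-stage Market Mechanism

An intercept $\beta_j$ stands for the supply function $b\lambda-\beta_j$, truncated to $\mathcal Y_j$. To *clear* $\beta$ against $d$ is to minimize the offered cost $\sum_j(g_j+\beta_j)^2/(2b)$ over $\mathcal F(d)$. The dispatch and nodal prices are

$$g=\Pi_{\mathcal F(d)}(-\beta),\qquad \lambda_j=(g_k+\beta_k)/b, \tag{1}$$

where $k$ is any flexible generator at the bus of $j$.

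*1) Day-ahead Market:* The operator clears default intercepts against an exogenous demand forecast $\hat d$, with $\|\hat d\|\le\bar d$. Loads must buy this quantity at the resulting prices $\lambda^d$. Each generator enters real time with a schedule $x_j$.

*2) Real-time Market:* The generators simultaneously name offer prices $p_j$. Generator $j$ thereby offers the adjustment $b(\lambda-p_j)$ to its schedule, so its total intercept is

$$\beta_j=bp_j-x_j. \tag{2}$$

Clearing $\beta$ against $d$ gives the dispatch $g$ and real-time prices $\lambda$. The trades $y:=g-x$ are settled at $\lambda$. An offer must be a marginal cost that Assumption 1 allows at $x_j$:

$$p_j=\theta+cx_j\quad\text{for some }\theta\in[0,a],\ c\in[\mu,M]. \tag{3}$$

In particular, the *marginal-cost offer* $p_j=C_j'(x_j)$ is always allowed.

### C. Participant Behavior

The market meets on days $t=1,2,\dots$. Costs and demands follow a random process that play does not affect. When it makes an offer, a generator knows its current cost and its schedule, and it remembers what it has seen before. Its other information is arbitrary. It may know its rivals' costs, observe their past offers, exchange messages or consult a mediator.

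After each day, generators may pay one another nonnegative amounts, up to an arbitrary finite limit. These side payments are voluntary: no contract enforces them. Generator $j$ maximizes the expected discounted sum of its market profits $\pi_{jt}$ and net side payments, with discount factor $\delta\in(0,1)$.

### D. Market Equilibrium

**Definition 1.** An equilibrium is a Bayesian Nash equilibrium, pure or mixed, of the repeated market.

This includes all subgame-perfect equilibria, and so all self-enforcing cartel agreements.

Equilibria exist, for instance, when costs, demands and reference days are deterministic and commonly known, offers are observed, and public randomization is available. Indeed, the choices $(\theta,c)$ in (3) range over a compact set, and under our policies discounted payoffs are continuous in the path of play. Such games have a subgame-perfect equilibrium [18]. Appendix E comments on existence with private costs.

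## III. Equilibrium with Cost-based Default Bids

We first examine the day-ahead policy of [1], in which loads choose their day-ahead quantities. In the one-day game, loads pay less than the competitive amount. Repetition can reverse this.

**Theorem 1.** *Consider one bus, $n\ge2$ flexible generators with cost $cg^2/2$, and $L\ge1$ loads with constant total demand $d>0$. Let the day-ahead market clear on the true costs. Let each load choose any day-ahead quantity to minimize its discounted payments, and let generators bid any real-time intercept, with all bids public. If $\delta$ is close enough to one, there is a subgame-perfect equilibrium in which the loads pay*

$$\frac{(L+1)^2}{4L}\,\lambda^*d\quad\text{every day.}$$

The proof is in Appendix B. The generators hold the real-time price high. Loads respond by buying more day-ahead, which moves the day-ahead price up the default supply curve. This is why our policies fix the day-ahead demand.

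## IV. Equilibrium in Market with an Offer-based MPM Policy

### A. Real-time Stage

Fix one day. The *gain* of generator $j$ from real-time trade is

$$G_j:=\lambda_jy_j-C_j(g_j)+C_j(x_j).$$

Let $\Delta_j$ be the gain it would obtain by switching alone to the marginal-cost offer. Write $G:=\sum_jG_j$ and $\Delta:=\sum_j\Delta_j$. Then

$$G=\Gamma(x)-\Gamma(g)-\rho,\qquad \rho:=\langle\lambda,x-g\rangle. \tag{4}$$

The congestion surplus $\rho$ is nonnegative when $x\in\mathcal F(d)$, by (11) below. We measure the distance from the competitive outcome by

$$e:=\Gamma(g)+\|\lambda-\lambda^*\|^2+\|y\|^2 .$$

**Theorem 2.** *Under Assumptions 1 and 2, let $\kappa:=3+8/(\mu b)$. For every schedule $x\in\prod_j\mathcal Y_j$ and all offers,*

$$\Delta_j\ge0\ \text{ for all }j,\qquad e\le K(\kappa\Delta-G). \tag{5}$$

The proof is in Appendix C. The theorem does not assume equilibrium play. Its first part says that rivals cannot punish a marginal-cost offer in real time. Its second part says that any noncompetitive outcome either rewards a switch to marginal cost or makes the generators lose in total. The fixed slope is what allows this, since rivals cannot refuse to trade by bidding a vertical curve.

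### B. Replay Policy

*1) Modeling the Policy:* For each day $t$, the operator picks a reference day $\sigma(t)\in\{0,\dots,t-1\}$ using exogenous data only. No day $s\ge1$ serves as a reference twice. The default intercepts on day $t$ are the total intercepts $\beta_{\sigma(t)}$ from (2), with $\beta_0:=0$ when no reference is used. The schedule $x_t$ is the day-ahead award, so

$$\pi_{jt}=\lambda^d_{jt}x_{jt}-C_{jt}(x_{jt})+G_{jt}. \tag{6}$$

The rule has *lags* $\ell_t\ge1$ if these are deterministic integers such that $\sigma(s)<t$ whenever $t\le s<t+\ell_t$.

Appendix A gives a constant $R$ that bounds all schedules and dispatches. If $\sigma(t)=s\ge1$, the *mismatch* of day $t$ is

$$\varepsilon_t:=\|\hat d_t-d_t\|+\|d_t-d_s\|+\max_j\sup_{|u|\le R}|C'_{jt}(u)-C'_{js}(u)|.$$

If $\sigma(t)=0$, set $\varepsilon_t:=1$.

*2) Nash Equilibrium:* Let $\mathcal E_t:=e_t+\|\lambda_t^d-\lambda_t^*\|^2$, so that prices in both stages are counted.

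**Theorem 3.** *Under Assumptions 1 and 2, every equilibrium of the replay policy satisfies, for all $T$,*

$$\sum_{t=1}^T\mathbb E\,\mathcal E_t\le KH\Big(H+\sum_{t=1}^T\big(\mathbb E\,\varepsilon_t+\delta^{\ell_t}\big)\Big).$$

**Corollary 1.** *Under Assumptions 1 and 2, suppose that a public state $\omega_t$ in a compact metric space $\Omega$ is observed before each day-ahead market. Let $\hat d_t=d_t=d(\omega_t)$ and $C_{jt}=C_j(\cdot\,;\omega_t)$, where $d(\omega)$ and $C_j'(u;\omega)$ are continuous. There is a choice of reference days, depending only on $\Omega$ and the observed states, such that*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E_t\to0$$

*for every $\delta<1$, every exogenous sequence of states, every prior on the cost functions and every equilibrium.*

Both proofs are in Appendix D. The state may include load, weather and fuel prices, and the operator need not know how they affect costs. In long-run average the dispatch is efficient, both prices are competitive, and real-time volume vanishes.

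### C. Carry-over Policy

*1) Modeling the Policy:* Now let demand and costs be constant over time, with $\hat d=d$. The costs may still be random and private. On day 1 the schedule is $g_0:=0$, and all demand is served in real time. On day $t\ge2$, with $\sigma=\lfloor t/2\rfloor$, there are three steps.

1. The day-ahead market clears on the default intercepts $\beta_\sigma$. This reproduces $g_\sigma$ at the prices $\lambda_\sigma$.
2. The real-time trades of days $\sigma+1,\dots,t-1$ are executed again at their original prices. The schedule becomes $x_t=g_{t-1}$.
3. The real-time market opens as usual.

With $\lambda_0:=0$, generator $j$ receives on any day $t\ge1$ the revenue

$$r_{jt}=\lambda_{j\sigma}g_{j\sigma}+\sum_{i=\sigma+1}^{t}\lambda_{ji}y_{ji},\qquad \sigma=\lfloor t/2\rfloor . \tag{7}$$

The loads' bill $B_t$ is their demand valued at $\lambda_\sigma$, or at $\lambda_1$ on day 1. Let $B^*$ be the bill at competitive prices. The *regret* is the undiscounted sum

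$$\mathcal R:=\sum_{t=1}^\infty\mathbb E\big[\Gamma(g_t)+|B_t-B^*|\big]. \tag{8}$$

*2) Nash Equilibrium:* A generator that leaves a cartel now keeps its gain for many days, which speeds up convergence.

**Theorem 4.** *Under Assumptions 1 and 2, with constant demand and costs, every equilibrium of the carry-over policy has the following properties.*

*(a) For all $t$, $\ \sum_{s\ge t}\mathbb E\,e_s\le KH\exp(-t/(KH))$.*

*(b) $\mathcal R\le KH$.*

*(c) Almost surely, $g_t\to g^*$, $\lambda_t\to\lambda^*$, $y_t\to0$ and $r_{jt}\to\lambda_j^*g_j^*$ for every $j$.*

*Moreover, for arbitrary play:*

*(d) $B_t\ge\sum_jr_{jt}$ on every day. A generator that always makes the marginal-cost offer has $\sum_{t\le T}\pi_{jt}\ge0$ for all $T$.*

The proof is in Appendix E. Together the generators would gain from keeping offers high, because offers become default bids. But the offers of day $t$ first serve as default bids on day $2t$, and until then every member can secure its position by offering marginal cost.

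## V. Market Analysis

### A. Optimality of the Carry-over Policy

Patient generators are slow to reveal their costs, and this is unavoidable. A *mechanism* is any dynamic game that yields, each day, a feasible dispatch, revenues $r_{jt}$ and a bill $B_t\ge\sum_jr_{jt}$. It may depend on $\delta$ and on the prior. We consider equilibria with finite expected discounted payments, outputs and costs.

**Theorem 5.** *Consider one bus, constant demand $d>0$ and $n\ge2$ flexible generators with costs $\theta_jg+cg^2/2$. Let the $\theta_j$ be private, independent and uniform on $[0,2cd/(n-1)]$. In any mechanism, any equilibrium in which every type best-responds and has a nonnegative expected payoff satisfies*

$$\mathcal R\ge\frac{cd^2}{4n^2(n-1)}\,H .$$

The proof, in Appendix F, uses the information-rent formula of Myerson [20]. By Theorem 4(d), the carry-over policy is such a mechanism, and each type can secure a nonnegative payoff in it. Its regret is therefore of optimal order in $H$. Collusion does not raise the order already forced by private information.

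### B. Comparison with a Fixed Lag

The lag has to grow if the error is to vanish.

**Theorem 6.** *Consider one bus, constant demand $\hat d=d>0$ and $n\ge2$ flexible generators with cost $cg^2/2$. Let $M=c$, $b=1/c$ and $a\ge\lambda^*/(n-1)$. The replay policy with $\sigma(t)=\max\{t-W,0\}$ has an equilibrium whose real-time price on every day, and day-ahead price after day $W$, is*

$$\lambda^*+\delta^W\frac{\lambda^*}{n-1}.$$

The proof is in Appendix G. In this example, $\lambda^*/(n-1)$ is the markup of the unmitigated single-stage market. With an annual discount factor of $0.9$, a lag of 90 days leaves about 97% of it in place. Table I collects the results.

**Table I. Default bids in the repeated market**

| Default bid | Setting | Outcome |
|---|---|---|
| True cost, loads bid freely | Example of Theorem 1 | A collusive equilibrium for $\delta$ near 1 |
| Own offer, fixed lag | Example of Theorem 6 | An equilibrium with a permanent markup |
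| Own offer, growing lag | Public state, Corollary 1 | Every equilibrium competitive on average |
| Own offer, growing lag, carry-over | Constant market, Theorem 4 | Regret $O(H)$ in every equilibrium |

### C. Scope of the Results

At the same discount rate, $H$ is about 3,500 days. Theorem 5 thus shows that learning from offers can be expensive however it is done, so audited cost data remain valuable.

Recurring private cost shocks and forecast errors keep $\varepsilon_t$ away from zero. Theorem 3 then gives an error bound rather than convergence, and we do not claim that its dependence on $H$ is optimal. The results do not cover nonconvex costs, enforceable cartel contracts, or a pivotal supplier facing only inelastic demand.

## VI. Conclusions

We studied day-ahead mitigation when the operator knows only bounds on smooth, strongly convex costs and generators can collude. With screened offers, two flexible generators per bus and loads that clear day-ahead, past offers are enough to construct default bids. If costs and demand vary continuously with a compact public state, replaying offers with a growing lag makes every equilibrium competitive on average. In a constant market, carrying trades forward gives exponential convergence and regret of optimal order. Whether the same order is attainable with changing demand remains open.

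## Appendix A: Preliminaries

*Clearing conditions.* Moving output between generator $j$ and a flexible generator at its bus leaves $Ng$ unchanged. Optimality in (1) then shows that $\lambda_j$ does not depend on the choice of $k$, and that

$$\lambda_j=\frac{g_j+\beta_j}{b}+\nu_j,\qquad \nu_j(u-g_j)\le0\quad\forall u\in\mathcal Y_j. \tag{9}$$

Equivalently, $g_j=\Pi_{\mathcal Y_j}(b\lambda_j-\beta_j)$. The same move shows that $\lambda^*$ is well defined.

Let $J$ assign the demand at each bus to one fixed flexible generator there. Then $\|Jd\|=\|d\|$, and

$$Jd\in\mathcal F(d)=Jd+\mathcal F(0). \tag{10}$$

If $g'\in\mathcal F(d)$, then $g+JN(g'-g)\in\mathcal F(d)$. Optimality in this direction gives

$$\langle\lambda,g'-g\rangle\ge0\quad\forall g'\in\mathcal F(d). \tag{11}$$

*Boundedness.* By (2), (3) and $b\le1/M$,

$$\|\beta_t\|\le ba\sqrt n+(1-b\mu)\|x_t\|.$$

Projections are nonexpansive, so (10) gives $\|\Pi_{\mathcal F(d)}(-\beta)\|\le\|\beta\|+\bar d$. Under both policies, $x_t$ is zero or such a projection for some $\beta_s$ with $s<t$. Induction gives $\|\beta_t\|\le(ba\sqrt n+\bar d)/(b\mu)$.

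Strong convexity at the minimizer gives

$$\Gamma(g)\ge\frac\mu2\|g-g^*\|^2\quad\forall g\in\mathcal F(d). \tag{12}$$

Since $\Gamma(Jd)\le\|\nabla C(Jd)\|\,\|Jd-g^*\|$, this also bounds $g^*$. Hence, for arbitrary play, $x_t$, $g_t$ and $g_t^*$ have norm at most a constant $R$. All prices, costs, gains and mismatches are bounded by $K$.

*The deviation.* Fix an equilibrium, a generator $j$ and a day $t$. Let $j$ follow its strategy until the offers of day $t$. From then on it makes the marginal-cost offer and pays nothing to anyone. Mark the resulting quantities with a tilde, using the same realization of all randomness.

Play before day $t$ and the rivals' offers on day $t$ are unchanged. Therefore, by Theorem 2,

$$\tilde G_{jt}=\Delta_{jt},\qquad \tilde G_{js}\ge0\quad(s>t). \tag{13}$$

The deviation is unprofitable, and the deviator's net side payments from day $t$ on are nonnegative. Equilibrium side payments sum to zero over the generators. Adding the $n$ incentive constraints gives

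$$\sum_{s\ge t}\delta^{s-t}\sum_j\mathbb E\,[\tilde\pi_{js}-\pi_{js}]\le0, \tag{14}$$

where $\tilde\pi_{js}$ refers to the deviation of generator $j$. This is the only property of equilibrium that Theorems 3 and 4 use.

## Appendix B: Proof of Theorem 1

Let $D$ be the total day-ahead demand. The day-ahead price is $cD/n$, and $\lambda^*=cd/n$. With $\alpha:=1/(b(n-1))$, the one-day real-time equilibrium has price $\lambda^*+\alpha(d-D)/n$ [1, Thm. 2]. Under this response, a load with demand $d_l$ that bids $z$ pays

$$\frac cnDd_l+\frac{c+\alpha}{n}(d-D)(d_l-z). \tag{15}$$

For fixed bids of the other loads, this tends to infinity with $|z|$. By [1, Thm. 7 and Table II], the one-day game has a subgame-perfect equilibrium in which the generators produce $d/n$ each and share equally a payment below $\lambda^*d$.

We use reversion to this equilibrium, as in [21]. Put $\bar\lambda:=(L+1)^2\lambda^*/(2L)$ and fix a large $\bar D$. In the collusive phase, play is as follows.

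- Each load bids $n\bar\lambda/(c(L+1))$.
- If $|D|\le\bar D$, all generators bid the common intercept that yields the real-time price $\bar\lambda$. A deviation by a generator triggers the one-day equilibrium forever.
- If $|D|>\bar D$, the generators play the one-day real-time equilibrium, and the phase continues.

A load's bid does not affect later play. For $|D|\le\bar D$ it minimizes $cDz/n+\bar\lambda(d_l-z)$, and the prescribed bid solves this problem. By (15), bids with $|D|>\bar D$ are worse once $\bar D$ is large.

On the path, $D=(L+1)d/2$ and the total payment is

$$\frac cnD^2+\bar\lambda(d-D)=\frac{(L+1)^2}{4L}\lambda^*d\ge\lambda^*d .$$

Each generator produces $d/n$, so its daily profit exceeds its one-day equilibrium profit by a positive constant. Its real-time payoff is a strictly concave quadratic in its bid, so its gain from deviating is bounded uniformly over $|D|\le\bar D$. After a deviation it earns at most the one-day equilibrium profit. For $\delta$ near one, no deviation pays. ∎

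## Appendix C: Proof of Theorem 2

Fix $j$ and drop it from the notation. Let $m:=C_j'(x)$, and let the superscript $0$ denote the outcome after $j$ alone switches to the offer $m$. Call $y'$ feasible if $x+y'\in\mathcal Y_j$. By (2) and (9),

$$\lambda^0=m+y^0/b+\nu^0,\qquad \nu^0y'\le\nu^0y^0\ \text{ for all feasible }y'.$$

Taking $y'=0$ gives $\nu^0y^0\ge0$. Since $C_j''\le M\le1/b$,

$$\Delta_j\ge(\lambda^0-m)y^0-\frac M2(y^0)^2\ge\nu^0y^0+\frac{(y^0)^2}{2b}\ge0. \tag{16}$$

Next, apply (11) to both outcomes and add. This gives $\sum_k(\lambda_k-\lambda_k^0)(g_k-g_k^0)\le0$. Each term with $k\ne j$ is nonnegative, because $k$ stays on the same nondecreasing supply function. By Assumption 2, a flexible rival shares the bus of $j$. Its term equals $b\eta^2$, where $\eta:=\lambda_j-\lambda_j^0$. Thus $\eta(y-y^0)\le-b\eta^2$, and so

$$|\eta|\le\frac{|y|+|y^0|}{b},\qquad \eta y\le\eta y^0\le\frac{(|y|+|y^0|)\,|y^0|}{b}. \tag{17}$$

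For every feasible $y'$, strong convexity gives

$$\lambda y'-C_j(x+y')+C_j(x)\le\nu^0y^0+\Big(\frac{y^0}{b}+\eta\Big)y'-\frac\mu2y'^2. \tag{18}$$

Take $y'=y$ and use (17) and then (16):

$$G_j\le\nu^0y^0+\frac{(y^0)^2}{b}+\frac{2|y||y^0|}{b}-\frac\mu2y^2\le\Big(2+\frac8{\mu b}\Big)\Delta_j-\frac\mu4y^2 .$$

Therefore

$$\Phi_j:=\kappa\Delta_j-G_j\ge\Delta_j+\frac\mu4y^2 . \tag{19}$$

Now restore the indices and define the lost opportunity cost

$$O_j:=\max_{u\in\mathcal Y_j}[\lambda_ju-C_j(u)]-[\lambda_jg_j-C_j(g_j)]\ge0 .$$

Maximizing (18) over $y'$ and using (16), (17) and (19) gives

$$O_j+G_j\le\nu_j^0y_j^0+\frac{(2|y_j^0|+|y_j|)^2}{2\mu b^2}\le K\Phi_j .$$

Since $-G_j\le\Phi_j$, we obtain $O_j\le K\Phi_j$.

Taking $u=g_j^*$ and using (11),

$$\sum_jO_j\ge\Gamma(g)+\langle\lambda,g^*-g\rangle\ge\Gamma(g).$$

For a flexible generator $k$, the bound $C_k''\le M$ gives $O_k\ge(\lambda_k-C_k'(g_k))^2/(2M)$. Also,

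$$|\lambda_k-\lambda_k^*|\le|\lambda_k-C_k'(g_k)|+M|g_k-g_k^*|.$$

With (12), these yield $\|\lambda-\lambda^*\|^2\le K\sum_jO_j$. Finally, (19) bounds $\|y\|^2$. Hence $e\le K\sum_j\Phi_j$, which is (5). ∎

## Appendix D: Proof of Theorem 3 and Corollary 1

*Step 1: the gains telescope.* Let $\sigma(t)=s\ge1$. Then $x_t$ and $g_s$ are projections of the same vector $-\beta_s$, on $\mathcal F(\hat d_t)$ and $\mathcal F(d_s)$. By (10) these sets are translates of each other. Hence $\|x_t-g_s\|\le2\varepsilon_t$, and (1) gives $\|\lambda_t^d-\lambda_s\|\le K\varepsilon_t$.

The vector $z_t:=g_t^*-Jd_t$ minimizes $C_t(Jd_t+z)$ over $z\in\mathcal F(0)$, and likewise for $z_s$. The two optimality conditions and strong convexity give

$$\mu\|z_t-z_s\|\le\|\nabla C_s(Jd_s+z_s)-\nabla C_t(Jd_t+z_s)\|\le K\varepsilon_t .$$

So $g_t^*$ and $\lambda_t^*$ are within $K\varepsilon_t$ of $g_s^*$ and $\lambda_s^*$. Costs vanish at zero, so $|C_{jt}-C_{js}|\le R\varepsilon_t$ on $[-R,R]$. It follows that $\Gamma_t(x_t)\le\Gamma_s(g_s)+K\varepsilon_t$.

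Since $x_t+J(d_t-\hat d_t)\in\mathcal F(d_t)$, (11) gives $\rho_t\ge-K\varepsilon_t$. Using (4) and boundedness,

$$G_t\le\Gamma_s(g_s)-\Gamma_t(g_t)+K\varepsilon_t,\qquad \|\lambda_t^d-\lambda_t^*\|^2\le e_s+K\varepsilon_t .$$

If $\sigma(t)=0$, the same inequalities hold with $\Gamma_s(g_s)$ and $e_s$ replaced by zero. No day is a reference twice, and $\Gamma_s(g_s)\ge0$. Therefore, on every path,

$$\sum_{t\le T}G_t\le K\sum_{t\le T}\varepsilon_t,\qquad \sum_{t\le T}\mathcal E_t\le2\sum_{t\le T}e_t+K\sum_{t\le T}\varepsilon_t. \tag{20}$$

*Step 2: only gains can deter a deviation.* Consider the deviation on day $t$. For $t\le s<t+\ell_t$, the reference day of $s$ precedes $t$, so the day-ahead outcome of day $s$ is unchanged. By (6), $\tilde\pi_{js}-\pi_{js}=\tilde G_{js}-G_{js}$ on those days. On later days this equality holds up to an error of at most $K$. By (13) and (14),

$$V_t:=\sum_{s\ge t}\delta^{s-t}\,\mathbb E\,G_s\ge\mathbb E\,\Delta_t-KH\delta^{\ell_t}.$$

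We have $\mathbb E\,G_t=V_t-\delta V_{t+1}$ and $|V_t|\le KH$. Hence

$$\sum_{t\le T}\mathbb E\,G_t=\frac1H\sum_{t\le T}V_t+\delta(V_1-V_{T+1})\ge\frac1H\sum_{t\le T}\mathbb E\,\Delta_t-K\Big(H+\sum_{t\le T}\delta^{\ell_t}\Big). \tag{21}$$

*Step 3: conclusion.* Put $Q:=H+\sum_{t\le T}(\mathbb E\,\varepsilon_t+\delta^{\ell_t})$. By (20) and (21), $\sum_{t\le T}\mathbb E\,\Delta_t\le KHQ$. Since $\Delta_t\ge0$, (21) also gives $-\sum_{t\le T}\mathbb E\,G_t\le KQ$. Theorem 2 now yields $\sum_{t\le T}\mathbb E\,e_t\le KHQ$, and (20) proves Theorem 3.

*The corollary.* Let block $k\ge0$ consist of the days $2^k\le t<2^{k+1}$. By compactness, we can partition $\Omega$, for each $k$, into at most $k+1$ measurable cells whose largest diameter tends to zero with $k$.

For $t$ in block $k$, let $\sigma(t)$ be the latest earlier day of that block that is congruent to $t$ modulo $k+1$ and whose state lies in the same cell. If there is none, let $\sigma(t)=0$. No day is used twice, and $\ell_t=k+1$ are valid lags.

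At most $(k+1)^2$ days of block $k$ have no reference. On the other days, $\varepsilon_t\to0$ by uniform continuity on $[-R,R]\times\Omega$. Thus $T^{-1}\sum_{t\le T}\varepsilon_t\to0$ on every path, and in expectation by bounded convergence. Since $\delta^{\ell_t}\to0$, Theorem 3 applies. ∎

## Appendix E: Proof of Theorem 4

Write $\Gamma_t:=\Gamma(g_t)$ and $S_{jt}:=\lambda_{jt}g_{jt}-C_j(g_{jt})$, so that $|S_{jt}|\le K$ and $S_{j0}=0$. By (7) and (4),

$$\pi_{js}=S_{j\sigma}+\sum_{i=\sigma+1}^sG_{ji}\quad(\sigma=\lfloor s/2\rfloor),\qquad G_i=\Gamma_{i-1}-\Gamma_i-\rho_i. \tag{22}$$

For $i\ge2$ the schedule $g_{i-1}$ is feasible, so $\rho_i\ge0$.

*Step 1: the incentive constraint.* Consider the deviation on day $t\ge2$. If $t\le s<2t$, then $\lfloor s/2\rfloor<t$. The terms of (22) dated before $t$ are unchanged, so (13) gives

$$\sum_j(\tilde\pi_{js}-\pi_{js})\ge\Delta_t-\sum_{i=t}^sG_i\ge\Delta_t+\rho_t-\Gamma_{t-1}+\Gamma_s .$$

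If $s\ge2t$, then $\lfloor s/2\rfloor\ge t$. All gains in $\tilde\pi_{js}$ are then nonnegative, so $\tilde\pi_{js}\ge-K$. Telescoping (22) gives $\sum_j\pi_{js}\le K$. The right-hand side of the last display is bounded, so the display holds for these $s$ after subtracting $K$.

Put $\gamma_t:=\mathbb E\,\Gamma_t$ and $\bar\gamma_t:=(1-\delta)\sum_{s\ge t}\delta^{s-t}\gamma_s$. Multiplying (14) by $1-\delta$ gives

$$0\le\mathbb E(\Delta_t+\rho_t)\le\gamma_{t-1}-\bar\gamma_t+K\delta^t. \tag{23}$$

Since $\bar\gamma_{t-1}=(1-\delta)\gamma_{t-1}+\delta\bar\gamma_t$, we also have

$$\gamma_{t-1}-\bar\gamma_t=H(\bar\gamma_{t-1}-\bar\gamma_t),\qquad \bar\gamma_{t-1}\le\gamma_{t-1}+K\delta^t, \tag{24}$$

where the second inequality uses (23).

*Step 2: part (a).* By (22)–(24) and $\kappa\ge1$,

$$\mathbb E(\kappa\Delta_t-G_t)\le\kappa H(\bar\gamma_{t-1}-\bar\gamma_t)+\gamma_t-\gamma_{t-1}+K\delta^t .$$

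Sum over $u<t\le T$, where $u\ge1$, and apply Theorem 2:

$$\sum_{t=u+1}^T\mathbb E\,e_t\le K\big(H\bar\gamma_u+H\delta^u+\gamma_T\big).$$

The right-hand side is bounded in $T$, so the series converges. Then $\gamma_T\le\mathbb E\,e_T\to0$.

Let $A_u:=\sum_{t\ge u}\mathbb E\,e_t$. Letting $T\to\infty$ gives $A_1\le KH$. By (24), it also gives a constant $K_1\ge1$ with

$$A_{u+1}\le K_1H(\mathbb E\,e_u+\delta^u)=K_1H(A_u-A_{u+1}+\delta^u).$$

Thus $A_{u+1}\le q(A_u+\delta^u)$, where $q:=K_1H/(1+K_1H)$. We have $\max\{\delta,1/2\}\le q\le\exp(-1/(2K_1H))$. Induction yields $A_{u+1}\le q^u(A_1+u)$, and (a) follows.

*Step 3: parts (b) and (c).* Split time into blocks of $h:=\lceil H\rceil$ days. By Cauchy–Schwarz and (a),

$$\sum_t\mathbb E\sqrt{e_t}\le\sum_{k\ge0}\sqrt{hA_{kh+1}}\le KH .$$

The prices of day $s$ determine at most three bills, each within $\bar d\sqrt{e_s}$ of $B^*$. Also $\sum_t\gamma_t\le A_1$. This proves (b).

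Since $A_1<\infty$, the sum $\sum_te_t$ is finite almost surely. With (12), this gives the first three limits in (c). By (7),

$$r_{jt}-\lambda_j^*g_{jt}=(\lambda_{j\sigma}-\lambda_j^*)g_{j\sigma}+\sum_{i=\sigma+1}^t(\lambda_{ji}-\lambda_j^*)y_{ji}.$$

The last sum is at most $\sum_{i>\sigma}e_i$ in absolute value, so the fourth limit follows.

*Step 4: part (d).* For $t\ge2$, (7) and (11) give

$$\sum_jr_{jt}=\langle\lambda_\sigma,g_\sigma\rangle-\sum_{i=\sigma+1}^t\rho_i\le\langle\lambda_\sigma,Jd\rangle=B_t .$$

For $t=1$, apply (11) to $\lambda_1$.

Now let $j$ always make the marginal-cost offer. The function $\psi(u):=u/b-C_j'(u)$ is nondecreasing, so $\Psi(u):=\int_0^uv\,\psi'(v)\,dv\ge0$. By (9),

$$\lambda_{jt}-C_j'(g_{jt})=\psi(g_{jt})-\psi(g_{j,t-1})+\nu_{jt},\qquad \nu_{jt}g_{jt}\ge0 .$$

Convexity and $C_j(0)=0$ give $C_j(u)\le uC_j'(u)$. Hence

$$S_{jt}\ge g_{jt}\big(\psi(g_{jt})-\psi(g_{j,t-1})\big)\ge\Psi(g_{jt})-\Psi(g_{j,t-1}).$$

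Since $g_{j0}=0$, all partial sums of $S_{jt}$ are nonnegative. The gains of $j$ are nonnegative too, so (22) gives

$$\sum_{t\le T}\pi_{jt}\ge\sum_{s\le T/2}S_{js}+\sum_{s\le(T-1)/2}S_{js}\ge0 .$$

By Abel summation, the discounted profit is also nonnegative. ∎

*Existence with private costs.* Suppose that the choice $(\theta,c)$ on day $t$ is restricted to a finite grid of mesh $2^{-t}$ and is observed afterwards. A type's plans then form a compact metric space. For independent private costs as in Theorem 5, payoffs are continuous in types and plans, so an equilibrium exists by [19].

Parts (a)–(c) remain valid on this grid. Gains are Lipschitz in the generator's own offer, so rounding the marginal-cost offer costs at most $K2^{-i}$ of gain on day $i$. Then (23) holds with $\max\{\delta,1/2\}^t$ in place of $\delta^t$, and the rest of the proof is unchanged.

## Appendix F: Proof of Theorem 5

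Let $a:=2cd/(n-1)$, and let $\bar\theta$ be the average of the $\theta_j$. Then $g_j^*=d/n+(\bar\theta-\theta_j)/c$ and $B^*=C(g^*)+\frac c2\|g^*\|^2$. Define

$$\bar g:=(1-\delta)\sum_t\delta^{t-1}g_t,\quad X:=(1-\delta)\sum_t\delta^{t-1}\mathbb E(B_t-B^*),\quad Y:=(1-\delta)\sum_t\delta^{t-1}\mathbb E\,\Gamma(g_t).$$

Then $\mathcal R\ge H(|X|+Y)$. By (12) and Jensen's inequality, $Y\ge\frac c2\mathbb E\|\bar g-g^*\|^2$.

Let $U_j(\theta)$ be $1-\delta$ times the expected payoff of type $\theta$, and let $Q_j(\theta):=\mathbb E[\bar g_j\mid\theta_j=\theta]$. Types are independent, and type $\theta'$ can imitate type $\theta$. Hence

$$U_j(\theta')\ge U_j(\theta)-(\theta'-\theta)Q_j(\theta).$$

It follows that $U_j(\theta)=U_j(a)+\int_\theta^aQ_j$. Since $U_j(a)\ge0$ and $\theta_j$ is uniform, $\mathbb E\,U_j\ge\mathbb E[\theta_j\bar g_j]$. The bills cover costs and profits, and side payments cancel. Therefore

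$$X\ge Y+\mathbb E\langle\theta,\bar g\rangle-\frac c2\mathbb E\|g^*\|^2. \tag{25}$$

Put $v:=\mathbb E\sum_j(\theta_j-\bar\theta)^2=(n-1)a^2/12=c^2d^2/(3(n-1))$. Then

$$\mathbb E\langle\theta,g^*\rangle-\frac c2\mathbb E\|g^*\|^2=\frac{ad}2-\frac{cd^2}{2n}-\frac{3v}{2c}=\frac{cd^2}{2n(n-1)}=:A .$$

The entries of $\bar g-g^*$ sum to zero, so Cauchy–Schwarz gives

$$\mathbb E\langle\theta,\bar g-g^*\rangle\ge-\sqrt{2vY/c}=-\sqrt{4nAY/3}\ge-\frac A2-\frac{2n}3Y .$$

By (25), $X+nY\ge A/2$. Hence $|X|+Y\ge A/(2n)$, which is the stated bound. ∎

## Appendix G: Proof of Theorem 6

Put $\alpha:=c/(n-1)$ and $m:=\delta^W\alpha d/n=\delta^W\lambda^*/(n-1)$. Let every generator always offer $p_j=m+cx_j$, which (3) allows, and make no side payments. By (2), its total intercept is $m/c$ whatever the history.

Suppose that generator $j$ deviates, and write $u_t:=g_{jt}-d/n$. This sequence is bounded, and clearing gives $\lambda_t=\lambda^*+m-\alpha u_t$. For $t>W$, the day-ahead market reproduces the dispatch and price of day $t-W$. For $t\le W$, it awards $d/n$ at the price $\lambda^*$, and we set $u_{t-W}:=0$. Substituting in (6) and using $\lambda^*=cd/n$,

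$$\pi_{jt}=\text{const}_t+mu_t-\frac{\alpha d}{n}u_{t-W}-\alpha\big(u_t^2-u_tu_{t-W}+u_{t-W}^2\big)-\frac c2u_t^2 .$$

In the discounted sum, the coefficient of the linear term $u_t$ is $\delta^{t-1}(m-\delta^W\alpha d/n)=0$. The quadratic terms are nonpositive. So $u\equiv0$, which the prescribed offers produce, is optimal. The resulting price is $\lambda^*+m$. ∎
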